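# Performatively Valid Recourse Without a Causal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A recourse recommendation is *performatively valid* if it still works after the decision model has been refitted on the applicants who followed it. The known way to guarantee this is to act only on causes of the target. That requires a causal model, and it can fail even when the model is correct.

We show that valid recourse can instead be computed from the predictive distribution $P(Y\mid X)$ alone, without knowing the graph, the structural equations, or which features are causes. We assume that the target has additive noise and can be raised, in some unknown direction, without changing the evidence that the features carry about it. The mechanisms of the effect variables need no functional form.

The target's mechanism is then not identifiable in general. However, we prove that with $d$ features at most $d$ mechanisms are compatible with the predictive distribution, and that they never conflict: one recommendation improves the applicant under all of them. This holds unless the log-density of the noise is an exponential polynomial, as it is for Gaussian noise. For each such exception, no method based on the predictive distribution can succeed.

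## 1 Introduction

A rejected applicant who is told what to change needs the advice to remain good until they reapply. König et al. (2025) showed that the advice itself can prevent this. Returning applicants become training data, and the refitted model may reject them. Their remedy is improvement-focused causal recourse (ICR), which acts only on causes of the target.

This remedy leaves two gaps. The provider must know the causal structure. Moreover, when applicants' unobserved traits persist, the guarantee needs a special form of the structural equations. König et al. leave open what can be done with incomplete causal knowledge.

As a running example, take a lender who predicts financial resilience $Y$ from savings and unused credit. Either of the following graphs could be correct:

$$\text{savings}\to Y\to\text{unused credit},\qquad\qquad \text{savings}\leftarrow Y\leftarrow\text{unused credit}.$$

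The advice to save more produces improvement in the first graph and gaming in the second. The two graphs can have the same predictive distribution. Yet raising *both* features by suitable amounts works in both.

We prove that this way out exists in a large nonparametric class, and that the amounts can be read from the predictive distribution. The predictive density is a product of the noise density and the evidence. Real improvement slides the first factor along the $y$-axis. Other factors may slide as well, and the provider cannot tell which one is real. But for all noise laws outside an explicit family, there are only a few such factors and they can be moved independently. The provider can therefore move them all.

**Contributions.** Section 4 introduces *levers* and *candidate mechanisms*. In Section 5, we prove that there are at most $d$ candidates and that they never conflict (Theorem 1). This gives a recourse method that is performatively valid, serves every rejected applicant, and is no more restrictive than its information forces it to be (Theorem 2). It is valid even in models where ICR with the true causal model is not.

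Section 5.1 shows that the condition on the noise is necessary and sufficient. Section 5.2 shows that, under a smooth form of the assumption König et al. use for ICR, our method recovers the outcomes of ICR. Section 6 treats finite samples and non-additive noise.

## 2 Related Work

**Recourse with limited causal knowledge:** Counterfactual explanations (Wachter et al., 2017) use no causal information and do not guarantee improvement. Causal recourse (Karimi et al., 2020) and ICR (König et al., 2023) need at least the graph. Von Kügelgen et al. (2021) bound counterfactuals under confounding, and Plecko et al. (2026) allow latent variables to change during recourse.

Closest in method are Li et al. (2026), who seek one action that works for every graph in a given Markov equivalence class. They observe that setting more variables can remove the dependence on edge directions, and that a common action need not exist. Their classifier is fixed. We also hedge over models, but we take no graph as input, account for retraining, and prove that a common action exists.

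**Performativity and strategic classification:** Performative stability is due to Perdomo et al. (2020), and performative validity to König et al. (2025). Avasarala et al. (2026) compute stable scoring rules for recourse when linear causal effects are supplied. Miller et al. (2020) show that incentivizing improvement requires solving a causal inference problem. Shavit et al. (2020) and Bechavod et al. (2021) learn causal effects from responses to deployed rules. Our method needs no such deployments, and it succeeds while the edge directions remain unknown.

**Identifiability:** Additive noise at every node can identify a graph from the joint distribution (Shimizu et al., 2006; Peters et al., 2014). Bodik and Chavez-Demoulin (2025) restrict only the target's equation. Zhang et al. (2016) study two-variable additive noise models under outcome-dependent selection, which is the nearest precursor of Theorem 1.

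Differentiating an additive decomposition of a log-density is a familiar technique from this literature, from nonlinear ICA (Hyvärinen et al., 2019), and from additive decoders (Lachapelle et al., 2023). We constrain just one summand and make no use of the feature distribution. Our exceptional noise laws are those whose location families are exponential families (Dynkin, 1951; Ferguson, 1962).

## 3 Preliminaries

The features $X$ have a positive density on a connected open set $\mathcal X\subseteq\mathbb R^d$. The target $Y$ is real, and the label is $L=\mathbb 1[Y\ge0]$. We write $p(y\mid x)$ for the *predictive density*. We assume that it is positive and that

$$\psi(x,y):=\partial_y\log p(y\mid x)$$

is smooth. The decision model accepts $x$ if $h(x):=P(L=1\mid X=x)\ge t_c$, where $t_c\in(0,1)$. For a vector field $w$ on $\mathcal X$, we write $wF=\sum_jw_j\,\partial F/\partial x_j$.

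**Causal model.** The data come from a structural causal model (SCM) in which

$$Y:=f(X)+U.$$

The *mechanism* $f$ is smooth and depends only on the parents of $Y$. The noise $U$ has a smooth positive density $q$, and $\varphi:=\log q$. The other equations are unspecified, and noise variables may be dependent.

Individuals may be selected into the applicant pool with a probability that depends on $(x,y)$. Apart from $q$, distributions refer to this pool. Recourse changes neither an applicant's noise variables nor their membership in the pool.

**Recourse methods.** A *recourse map* is a measurable function $T$ that assigns a point $T(x)\in\mathcal X$ to each rejected $x$. As in König et al. (2025), a recommendation $x\to x'$ is carried out as $\mathrm{do}(X=x')$. With the superscript $p$ for post-recourse variables, $Y^p=Y+f(x')-f(x)$. The probability of improvement is

$$r(x,x'):=P\big(Y+f(x')-f(x)\ge0\mid X=x\big).$$

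Fix a level $t_r\in[t_c,1)$. ICR uses the SCM to find the cheapest intervention on causes with $P(L^p=1\mid X=x)\ge t_r$, and lets the other features respond.

**Definition 1 (Performative validity; König et al., 2025).** Let $(X^m,L^m)$ follow the mixture

$$\alpha\,P(X,L)+(1-\alpha)\,P(X^p,L^p\mid h(X)<t_c).$$

The retrained model accepts $x$ if $P(L^m=1\mid X^m=x)\ge t_c$. Recourse is *performatively valid* if, for every $\alpha\in(0,1)$, the retrained model accepts every point that the original model accepts, up to a null set of the mixture.

For recourse maps, validity reduces to a condition on individual applicants.

**Proposition 1 (Validity criterion).** *Let $S$ be the set of rejected $x$ with $h(T(x))\ge t_c$ and $r(x,T(x))<t_c$. If $S$ is Lebesgue-null, then $T$ is performatively valid. Otherwise, $T$ is invalid in a model that differs from the given one only by selection on the features.*

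Selection on the features changes neither $p$ nor $f$. A provider who sees only $p$ must therefore control $f(x')-f(x)$ without knowing $f$. All proofs are in the appendices.

## 4 Levers and Candidate Mechanisms

Define the *evidence* $k$ by

$$p(y\mid x)=q\big(y-f(x)\big)\,k(x,y).\tag{1}$$

We assume that $k(x,\cdot)$ is bounded for each $x$. With independent noise variables, $k(x,\cdot)$ is proportional to the likelihood of the direct effects of $Y$, times the selection probability.

**Assumption 1 (A lever exists).** There is a smooth vector field $w$ on $\mathcal X$, whose flow exists for all times, such that

$$wf=1\qquad\text{and}\qquad w\,\partial_y\log k=0 .$$

We call $w$ a *lever*. Along it, the qualification rises while the evidence stays the same up to normalization. The provider need not know the lever.

For examples, let $\mathcal X=\mathbb R^d$. Let $X_1$ be a cause such that $\partial_1f\ne0$ and $f$ takes all real values as $x_1$ varies. A lever exists in each of the following cases.

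1. The noise variables are independent and $X_1$ is not a parent of any direct effect of $Y$. Take $w=\partial_1/\partial_1f$. The effect mechanisms are arbitrary, and selection may depend on $Y$ and all features other than $X_1$.
2. The noise variables are independent and the direct effects obey $X_j:=\gamma_jY+g_j(X)+U_j$ with smooth $g_j$, on any acyclic graph. Use the same field after replacing each such coordinate $x_j$ by $x_j-g_j(x)$.
3. The target is confounded with a cause: $Y:=X_1+\beta X_2+U$ and $X_2:=\gamma U+U_2$, with $X_1,U,U_2$ independent. Take $w=(1+\beta\gamma)\partial_1-\gamma\partial_2$.

A function is an *exponential polynomial* if it solves a nontrivial homogeneous linear differential equation with constant coefficients. Equivalently, it is a finite linear combination of terms $u^ne^{\lambda u}$ with $n\in\mathbb N_0$ and $\lambda\in\mathbb C$.

**Assumption 2 (Non-exceptional noise).** The log-density $\varphi$ is not an exponential polynomial.

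This excludes Gaussian and Gumbel noise. It allows logistic noise, Student noise, and every finite mixture of two or more distinct Gaussians (Appendix A). We call a model *admissible* if it satisfies Assumptions 1 and 2.

**Definition 2 (Candidate).** A smooth function $F$ is a *candidate* for $p$ if $p$ has a factorization (1) with $F$ in place of $f$, for some smooth positive density and some evidence bounded in $y$, that satisfies Assumptions 1 and 2. Candidates that differ by a constant are identified.

This definition refers to $p$ only. The candidates are exactly the mechanisms of the admissible models with predictive density $p$ (Lemma 1). There can be several.

**Example 1 (Causes and effects cannot be told apart).** Let all noise variables be independent and standard logistic. For each $i\le d$, let $M_i$ be the SCM in which $X_i$ is exogenous and

$$Y:=X_i+U,\qquad X_j:=Y+U_j\quad(j\ne i).$$

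Each $M_i$ is admissible, and all have $p(y\mid x)\propto\prod_jq(y-x_j)$. In $M_i$, an action that does not intervene on $X_i$ leaves $Y$ unchanged. To improve the applicant in all $d$ models, an action must thus intervene on every feature, including the effects.

Acting on causes can also carry this ambiguity into the joint distribution. Suppose that in $M_1$ everyone adjusts $X_1$ until $X_2$ reaches an independent personal goal. Afterwards $Y=X_2-U_2$ and $X_1=Y-U$, so the data have the observational form of $M_2$. This is an instance of the reversal under feedback described by Iwasaki and Simon (1994).

## 5 Valid Recourse Can Be Computed from the Predictive Distribution

Example 1 rules out first finding the causes from $p$ and then applying ICR. Hedging would also fail if one candidate decreased whenever another increased. Our central result excludes this.

**Theorem 1 (Candidates never conflict).** *A predictive density has at most $d$ candidates. If $F_1,\dots,F_m$ are the candidates and $w_1,\dots,w_m$ are any levers for them, then throughout $\mathcal X$*

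$$w_iF_j=\mathbb 1[i=j].$$

*Consequently, for every $x\in\mathcal X$ and $\tau\in\mathbb R^m$, some $x'\in\mathcal X$ satisfies $F_i(x')=F_i(x)+\tau_i$ for all $i$.*

*Proof (Sketch).* Along a lever, the derivative of $\psi$ is a translate of $-\varphi''$. If a second candidate's lever changes the first candidate, then two families of translates are proportional modulo a finite-dimensional space. Differentiating this relation yields a linear differential equation for $\varphi$, unless the candidates differ by a constant. Assumption 2 excludes the differential equation. ∎

Example 1 shows that the bound $d$ is attained.

For a rejected applicant $x$, let $\Delta(x)>0$ be the *shortfall*, defined by $P(Y+\Delta(x)\ge0\mid X=x)=t_r$. We define **Predictive-Distribution Recourse (PDR)** by

$$\min_{x'}\ \mathrm{cost}(x,x')\quad\text{s.t.}\quad F(x')-F(x)\ge\Delta(x)\ \text{ for every candidate }F.$$

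Let $R(x)$ denote the feasible set, which depends only on $p$. The provider may add actionability constraints or the requirement $h(x')\ge t_c$.

**Theorem 2 (Valid recourse without a causal model).** *In every admissible model the following hold.*

*(a) **Validity.** Every $x'\in R(x)$ has $r(x,x')\ge t_r$. Every recourse map with $T(x)\in R(x)\cup\{x\}$ is performatively valid.*

*(b) **Existence.** The set $R(x)$ is nonempty for every rejected $x$. One can choose $T(x)\in R(x)$ so that, for every $\alpha$, the retrained model accepts almost every returning applicant. If $\varphi'(u)\to\infty$ as $u\to-\infty$, as for Gaussian mixtures, then each $R(x)$ also contains points that the original model accepts.*

*(c) **Optimality.** Let $t_r=t_c$, and let $T$ be performatively valid in all admissible models with predictive density $p$. Then $T(x)\in R(x)$ for almost every rejected $x$ with $h(T(x))\ge t_c$.*

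By (c), PDR with the acceptance requirement is the cheapest recourse that offers this guarantee from $p$, whatever the cost function.

PDR needs no functional form for the effects because it fixes all the post-recourse features. They are a function of $x$, so they reveal nothing new about $U$. ICR lacks this property.

**Example 2 (PDR is valid where ICR is not).** Let $U\sim\frac12\mathcal N(0,1)+\frac12\mathcal N(0,4)$ and $X_C,U_E\sim\mathcal N(0,1)$ be independent, and let

$$Y:=X_C+U,\qquad X_E:=Y-\exp(-Y)+U_E .$$

The model is admissible, with lever $\partial/\partial x_C$. For every selection on the features, PDR gives each rejected applicant a recommendation that the original model accepts, and it is performatively valid.

Under ICR, the effect variable rises most for the *least* qualified applicants. For a suitable selection on the features, ICR with the true SCM is performatively invalid (Appendix B.3).

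### 5.1 The condition on the noise is exact

The next theorem shows that neither assumption can be dropped, and that the classifier's score cannot replace the predictive density.

**Theorem 3 (Three obstructions).** *Let $q$ be a smooth positive density. In each case below there are two SCMs with noise density $q$ and opposite target equations $Y:=\pm X_C+U$ that have the stated properties.*

*(a) If $\log q$ is an exponential polynomial, both have levers and they have the same predictive density.*

*(b) For any $q$, all their equations have additive noise and they have the same predictive density. No lever is required here.*

*(c) For any $q$, both have levers and they have the same score $h$.*

*In each case, no action gives a rejected applicant an improvement probability of at least $t_c$ in both models.*

Say that a method *succeeds* in a model if it is performatively valid and, for every $\alpha$, the retrained model accepts almost every returning applicant.

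**Corollary 1 (Dichotomy).** *Fix $q$. There is a deterministic method that sees only $P(Y\mid X)$ and succeeds in every model with noise density $q$ and a lever **if and only if** $\log q$ is not an exponential polynomial. In that case PDR is such a method, and it does not need to know $q$.*

### 5.2 Moves that preserve the predictive shape are stable

Validity protects earlier acceptances but allows the predictive distribution to change. Some recommendations leave it entirely unchanged.

A *shift field* is a smooth vector field $v$ on an open subset of $\mathcal X$, together with a smooth speed $\nu(x)$, such that

$$v\psi+\nu\,\partial_y\psi=0 .$$

Along $v$, the predictive density moves at speed $\nu$ and keeps its shape. A *shift move* follows finitely many integral curves of shift fields in succession. Finding shift fields is a linear problem and does not require finding the candidates.

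To compare with ICR, we use a smooth form of the invertible aggregated noise assumption of König et al. (2025). Write $X_{\rm nd}$ for the non-descendants of $Y$.

**Assumption 3 (Aggregated noise).** Selection depends only on the features. The noise variables of $Y$ and its descendants are jointly independent of $X_{\rm nd}$ before selection. There is a diffeomorphism $x\mapsto(x_{\rm nd},b(x))$ from $\mathcal X$ onto a product of open sets. Finally, $b(X)$ is the same function of those noise variables before and after any intervention on non-descendants.

**Theorem 4 (Shape-preserving moves are real improvements).** *Consider an admissible model.*

*(a) Every shift field satisfies $vF=\nu$ for every candidate $F$. In particular, the predicted gain equals the causal gain.*

*(b) Recourse by shift moves leaves $P(Y\mid X)$ unchanged, for every $\alpha$ and any number of rounds.*

*(c) Under Assumption 3, every move $x\to x'$ with $b(x')=b(x)$ is a shift move. If it has $r(x,x')\ge t_r$, then $x'\in R(x)$ and $h(x')\ge t_c$.*

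Interventions on causes preserve $b$. Their outcome $x'$ is determined by $x$ whenever the equations of the non-descendants are invertible in their noise. In that case, (c) says that **every outcome of ICR is also available to PDR**. For any cost of the feature change, PDR is then at most as expensive as ICR with the true SCM.

## 6 The Guarantees Extend to Finite Samples and Non-Additive Noise

**Linear models.** Here one matrix suffices, and moves that nearly preserve the shape are nearly safe. Second derivatives of a log-density play a related role in Rolland et al. (2022).

**Proposition 2 (Shape distortion bounds gaming).** *Consider a linear acyclic SCM without selection, with $f(x)=\beta^\top x$. Let the noise variables be independent, with smooth positive densities whose logarithms have square-integrable second derivatives under these densities. Put $J=\mathbb E[\nabla\psi\,\nabla\psi^\top]$, with the gradient taken in $(x,y)$. Then for all $(v,\nu)\in\mathbb R^{d+1}$,*

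$$(\nu-\beta^\top v)^2\ \mathrm{Var}\,\varphi''(U)\ \le\ (v,\nu)^\top J\,(v,\nu).$$

*The displacement of $(X,Y)$ under any intervention on causes lies in the kernel of $J$.*

The variance is positive whenever $U$ is not Gaussian. A provider can then fit $p$, differentiate it, and recommend moves in the kernel of $J$.

**Finite samples.** In general, we hedge over a mixture confidence sequence (Robbins, 1970). Let a compact metric space $\Theta$ index admissible models, among them the true one. Their graphs may differ. Assume that $p_\vartheta(y\mid x)$ and $f_\vartheta(x)$ are continuous in $\vartheta$, and that $\mathbb E\sup_\vartheta|\log p_\vartheta(Y\mid X)|<\infty$.

Fix $\delta\in(0,1)$ and a probability measure $\mu$ with full support on $\Theta$. From i.i.d. data, form

$$\Lambda_n(\vartheta)=\prod_{i\le n}p_\vartheta(Y_i\mid X_i),\qquad \Theta_n=\Big\{\vartheta:\ \Lambda_n(\vartheta)\ge\delta\int\Lambda_n\,d\mu\Big\}.$$

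Call a move *certified* if its improvement probability $r_\vartheta$ is at least $t_r$ for every $\vartheta\in\Theta_n$.

**Proposition 3 (Certified recourse).** *With probability at least $1-\delta$, simultaneously for all $n$, every recourse map that uses only certified moves is performatively valid. Almost surely, every move that satisfies the PDR constraints strictly is certified for all large $n$.*

**Non-additive noise.** If the joint distribution is available and there is no selection, additivity can be dropped. Let

$$Y:=g(f(X),U),$$

where $U$ is independent of $f(X)$ and $g(\theta,\cdot)$ is continuous and strictly increasing. Suppose that $g(\theta,U)$ has a positive density $\pi(y\mid\theta)$, smooth on $\mathbb R^2$, with distribution function $\Pi(y\mid\theta)$. Define the evidence by $p(y\mid x)=\pi(y\mid f(x))\,k(x,y)$.

**Theorem 5 (Monotone mechanisms).** *Assume that a lever exists and that $\Pi(0\mid\theta)\to0$ as $\theta\to\infty$. Assume also that on no interval of $\theta$ the densities $\pi(\cdot\mid\theta)$ lie in a finite-dimensional exponential family. Then the law of $(X,Y)$ alone determines a performatively valid recourse map under which every rejected applicant improves with probability at least $t_r$.*

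## 7 Discussion and Future Work

Valid recourse needs less than causal identification. It is enough that the compatible mechanisms can be raised together, and Theorem 1 shows that they can.

Structural assumptions remain. The provider must observe a real-valued target and must trust that a lever exists. Applicants must be able to reach the recommended feature values, including those of effect variables. Actionability constraints preserve validity but may leave some applicants without a recommendation. The same holds if levers are allowed whose flows exist only locally, since the bound on the candidates and the identity $w_iF_j=\mathbb 1[i=j]$ do not use complete flows.

Like König et al. (2025), we study Bayes-optimal retraining. Outside linear models, we give no efficient algorithm for finding the candidates, and Proposition 3 gives no rate of convergence. Both are natural next questions, as is noise that persists only in part.

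**Practical Insight.** A provider without a causal model should fit the whole distribution of the target, because the acceptance probability alone cannot separate improvement from gaming. Under our assumptions, a direction in which this distribution shifts upward while keeping its shape is a real improvement, and recommending it does not disturb the model.

## References

- S. Avasarala, V. Gupta, S. Jabbari, S. Salehkaleybar, J. Ziani (2026). The role of causality in algorithmic recourse. arXiv:2607.28497.
- Y. Bechavod, K. Ligett, Z. S. Wu, J. Ziani (2021). Gaming helps! Learning from strategic interactions in natural dynamics. *AISTATS*.
- J. Bodik, V. Chavez-Demoulin (2025). Structural restrictions in local causal discovery: identifying direct causes of a target variable. *Biometrika*.
- E. B. Dynkin (1951). Necessary and sufficient statistics for a family of probability distributions. *Uspekhi Mat. Nauk* 6.
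- T. S. Ferguson (1962). Location and scale parameters in exponential families of distributions. *Ann. Math. Statist.* 33.
- A. Hyvärinen, H. Sasaki, R. Turner (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*.
- Y. Iwasaki, H. A. Simon (1994). Causality and model abstraction. *Artificial Intelligence* 67.
- A.-H. Karimi, J. von Kügelgen, B. Schölkopf, I. Valera (2020). Algorithmic recourse under imperfect causal knowledge: a probabilistic approach. *NeurIPS*.
- G. König, T. Freiesleben, M. Grosse-Wentrup (2023). Improvement-focused causal recourse (ICR). *AAAI*.
- G. König, H. Fokkema, T. Freiesleben, C. Mendler-Dünner, U. von Luxburg (2025). Performative validity of recourse explanations. *NeurIPS*. arXiv:2506.15366.
- J. von Kügelgen, N. Agarwal, J. Zeitler, A. Mastouri, B. Schölkopf (2021). Algorithmic recourse in partially and fully confounded settings through bounding counterfactual effects. arXiv:2106.11849.
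- S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien (2023). Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*.
- M. A. Li, J. Sinnott, M. Kohandel, A.-H. Karimi (2026). Robust recourse under causal graph ambiguity. arXiv:2611.34723.
- J. Miller, S. Milli, M. Hardt (2020). Strategic classification is causal modeling in disguise. *ICML*.
- J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt (2020). Performative prediction. *ICML*.
- J. Peters, J. Mooij, D. Janzing, B. Schölkopf (2014). Causal discovery with continuous additive noise models. *JMLR* 15.
- D. Plecko, C. Wang, E. Bareinboim (2026). Causal algorithmic recourse: foundations and methods. arXiv:2605.11373.
- H. Robbins (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41.
- P. Rolland et al. (2022). Score matching enables causal discovery of nonlinear additive noise models. *ICML*.
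- Y. Shavit, B. Edelman, B. Axelrod (2020). Causal strategic linear regression. *ICML*.
- S. Shimizu, P. Hoyer, A. Hyvärinen, A. Kerminen (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.
- A. W. van der Vaart (1998). *Asymptotic Statistics*. Cambridge University Press.
- S. Wachter, B. Mittelstadt, C. Russell (2017). Counterfactual explanations without opening the black box. *Harvard J. Law & Technology* 31.
- K. Zhang, J. Zhang, B. Huang, B. Schölkopf, C. Glymour (2016). On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. *UAI*.

## Appendix A: Proofs of Sections 3 and 4

**Proof of Proposition 1.** Let $A=\{h\ge t_c\}$. For any Borel set $B$,

$$\mathbb E[(L^m-t_c)\mathbb 1_B(X^m)]=\alpha\,\mathbb E[(h(X)-t_c)\mathbb 1_B(X)]+(1-\alpha)\,\Gamma(B),\tag{2}$$

where $\Gamma(B):=\mathbb E[(L^p-t_c)\mathbb 1_B(X^p)\mid h(X)<t_c]$.

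Validity says that (2) is nonnegative for all $B\subseteq A$ and all $\alpha$. For $B\subseteq A$, the first term lies in $[0,\alpha]$. Hence recourse of any kind is valid if and only if $\Gamma(B)\ge0$ for all $B\subseteq A$.

For a recourse map, conditioning on $X$ gives

$$\Gamma(B)=\mathbb E\big[(r(X,T(X))-t_c)\,\mathbb 1_B(T(X))\mid h(X)<t_c\big].$$

If $S$ is null, this is nonnegative for $B\subseteq A$.

Otherwise, keep applicants with probability $1$ on $S$ and probability $\varepsilon$ elsewhere. Up to a positive normalizing factor, the new $\Gamma(A)$ is at most $\int_S(r-t_c)\,dP+\varepsilon$. This is negative for small $\varepsilon>0$. ∎

**Lemma 1 (Every candidate is realized).** *A function $F$ is a candidate for $p$ if and only if it is the mechanism of an admissible model with predictive density $p$.*

*Proof.* The mechanism of an admissible model is a candidate by (1).

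Conversely, let $p=\tilde q(y-F(x))\,\tilde k(x,y)$ as in Definition 2. Draw $X$ from any positive density on $\mathcal X$, draw $U\sim\tilde q$ independently, and set $Y:=F(X)+U$. Select individuals with probability $\tilde k(x,y)/\sup_{y'}\tilde k(x,y')$. The resulting pool has a positive feature density, predictive density $p$, and evidence $\tilde k$. ∎

**Noise laws that satisfy Assumption 2.** If $\varphi$ is an exponential polynomial, then $q=e^\varphi$ extends to an entire function without zeros. Logistic and Student densities have complex singularities, so they satisfy Assumption 2.

A finite Gaussian mixture is entire of order at most two. If it has no zeros, Hadamard's factorization theorem makes it a single Gaussian. Distinct Gaussian densities are linearly independent, so proper mixtures satisfy Assumption 2. For these mixtures, $\varphi'(u)$ is a convex combination of the terms $(\mu_i-u)/\sigma_i^2$ and tends to $\infty$ as $u\to-\infty$.

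## Appendix B: Proofs of Section 5

### B.1 Proof of Theorem 1

We work in enough generality to cover Theorem 5. Consider a family of functions $\chi_\theta:\mathbb R\to\mathbb R$, smooth in $(\theta,y)$. Call it *rich* if $\{\chi_\theta:\theta\in I\}$ spans an infinite-dimensional space for every open interval $I$.

A finite-dimensional space of functions is closed under pointwise limits. If it contains a smooth family, it therefore contains the derivatives and integrals of that family with respect to the parameter.

**Lemma 2 (Rich families).**

*(i) If $\varphi$ is not an exponential polynomial, then $\chi_\theta=-\varphi''(\cdot-\theta)$ is rich.*

*(ii) Let $\chi$ be rich, let $V$ be a finite-dimensional space of functions, and let $a_0,a_1$ be continuous on an open interval $I$. If*

$$a_1(\theta)\,\partial_\theta\chi_\theta+a_0(\theta)\,\chi_\theta\in V\quad\text{for all }\theta\in I,$$

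*then $a_0=a_1=0$ on $I$.*

*Proof.* (i) Suppose the translates over an interval lie in a finite-dimensional space. Then so do all their $\theta$-derivatives. Hence $\varphi'',\varphi''',\dots$ are linearly dependent, and $\varphi$ is an exponential polynomial.

(ii) Suppose $a_1\ne0$ on a subinterval. With $\rho=\exp\int a_0/a_1$, we have $\partial_\theta(\rho\chi_\theta)\in V$ there. Integrating from a point $\theta_0$ gives $\chi_\theta\in V+\mathbb R\chi_{\theta_0}$, which contradicts richness. So $a_1=0$. If $a_0\neq0$ on a subinterval, then $\chi_\theta\in V$ there, which is again a contradiction. ∎

Call a triple $(F,\chi,w)$ a *component* if

$$wF=1\qquad\text{and}\qquad w\psi(x,\cdot)=\chi_{F(x)}\quad\text{for all }x\in\mathcal X .$$

By (1) and Lemma 2(i), a candidate and its lever form a component whose family is a rich family of translates.

**Adapted coordinates.** Fix a component and a point of $\mathcal X$. Since $wF=1$, the field $w$ is transversal to the level set of $F$ through that point. Flowing from this level set gives local coordinates $(\theta,z)$ on a box, with $z\in\mathbb R^{d-1}$, in which $F=\theta$ and $w=\partial_\theta$.

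In these coordinates, $\partial_\theta\psi=\chi_\theta$ does not depend on $z$. Therefore $\lambda_l:=\partial_{z_l}\psi$ does not depend on $\theta$. For each $z$, define

$$V_z:=\mathrm{span}\big\{\lambda_l(z,\cdot),\ \partial_{z_j}\lambda_l(z,\cdot),\ \partial_y\lambda_l(z,\cdot):\ j,l\le d-1\big\}.$$

This is a finite-dimensional space of functions of $y$, and it does not depend on $\theta$.

**Lemma 3 (Two components).** *Let $(F,\chi,w)$ and $(G,\xi,v)$ be components, with $\chi$ rich. Then either $vF=0$ on $\mathcal X$, or $dG=(wG)\,dF$ on $\mathcal X$. If $\chi$ and $\xi$ are both families of translates, then either $vF=0$ on $\mathcal X$ or $G-F$ is constant.*

*Proof.* Work in coordinates adapted to $(F,\chi,w)$, and write $v=a\,\partial_\theta+\sum_lv_l\,\partial_{z_l}$. Then $a=vF$. The equation $v\psi=\xi_G$ reads

$$\xi_{G(\theta,z)}=a(\theta,z)\,\chi_\theta+\sum_lv_l(\theta,z)\,\lambda_l(z,\cdot).\tag{3}$$

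**Step 1 ($a\,\partial_{z_j}G=0$).** The vector field $D_j=(\partial_{z_j}G)\,\partial_\theta-(\partial_\theta G)\,\partial_{z_j}$ annihilates $G$, and hence the left side of (3). It maps the sum on the right into $V_z$. Therefore

$$a\,(\partial_{z_j}G)\,\partial_\theta\chi_\theta+(D_ja)\,\chi_\theta\in V_z .$$

For each fixed $z$, Lemma 2(ii) gives $a\,\partial_{z_j}G=0$.

**Step 2 (The alternative is global).** At a point where $vF\ne0$, Step 1 gives $dG=(wG)\,dF$. Evaluating this on $v$ yields $(wG)(vF)=1$. At every other point, $(wG)(vF)=0$. The product is continuous and $\mathcal X$ is connected. So either $vF=0$ everywhere, or $vF\neq0$ and $dG=(wG)\,dF$ everywhere.

**Step 3 (Translates).** Suppose both families consist of translates and $vF$ vanishes nowhere. The operator $\partial_\theta+(\partial_\theta G)\,\partial_y$ annihilates $\xi_G(y)=\xi_0(y-G)$ and maps the sum in (3) into $V_z$. Since $\partial_y\chi_\theta=-\partial_\theta\chi_\theta$, we obtain

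$$a\,(1-\partial_\theta G)\,\partial_\theta\chi_\theta+(\partial_\theta a)\,\chi_\theta\in V_z .$$

Lemma 2(ii) and $a\ne0$ give $wG=\partial_\theta G=1$. Thus $dG=dF$, and $G-F$ is constant. ∎

*Proof of Theorem 1.* Take finitely many distinct candidates $F_1,\dots,F_m$ with levers $w_i$. By Lemma 3, $w_iF_j=0$ for $i\ne j$, while $w_iF_i=1$. The differentials $dF_i$ are therefore linearly independent at every point, and $m\le d$.

Following $w_i$ for time $\tau_i$ adds $\tau_i$ to $F_i$ and leaves the other candidates unchanged. Doing so for $i=1,\dots,m$ in turn produces $x'$. ∎

### B.2 Proof of Theorem 2

**(a)** The true mechanism is a candidate. Hence $x'\in R(x)$ implies $f(x')-f(x)\ge\Delta(x)$, which is equivalent to $r(x,x')\ge t_r$. If $T(x)=x$, the target is rejected. So the set $S$ of Proposition 1 is empty.

**(b)** Theorem 1 with $\tau_i=\Delta(x)+1$ gives an interior point $x_0$ of $R(x)$. Enumerate $\mathbb Q^d\cap\mathcal X$, and let $T(x)$ be its first element in $R(x)$. This map is measurable.

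The original distribution gives no mass to $\mathbb Q^d$. At each target that has positive mass, the retrained probability of $L=1$ is thus an average of values $r\ge t_r$. The retrained model accepts all these targets.

Now assume the tail condition. Follow the true lever from $x_0$ for time $\tau\ge0$, reaching $x_\tau$. By Theorem 1, $x_\tau\in R(x)$. Put $\theta=f(x_0)+\tau$ and $k_0=k(x_0,\cdot)$. The lever property gives $p(y\mid x_\tau)\propto q(y-\theta)\,k_0(y)$.

Given $K>0$, for large $\tau$ we have $\varphi'\ge K$ on $(-\infty,1-\theta]$. Then

$$\int_{-\infty}^0q(y-\theta)\,dy\le \frac{q(-\theta)}{K},\qquad\int_0^1q(y-\theta)\,dy\ge q(-\theta).$$

It follows that

$$\frac{1-h(x_\tau)}{h(x_\tau)}\le\frac{\sup k_0}{K\,\min_{[0,1]}k_0}.$$

Since $K$ is arbitrary, $h(x_\tau)\to1$.

**(c)** Fix a candidate $F$. By Lemma 1, it is the mechanism of an admissible model with predictive density $p$. This remains true after further selection on the features. Proposition 1 therefore gives $F(T(x))-F(x)\ge\Delta(x)$ for almost every rejected $x$ with an accepted target. There are finitely many candidates, so the union of the exceptional sets is null. ∎

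### B.3 Details of Example 2

ICR raises $x_C$ by some amount $\tau(x)>0$. Choose a bounded set $K$ of rejected points, of positive measure, on which $\tau$ is bounded. An applicant at $x\in K$ reaches $X_C^p=x_C+\tau$, which is bounded in absolute value by some $M_1$, and

$$X_E^p=x_E+\tau+e^{-Y}(1-e^{-\tau}).$$

If $L^p=1$, then $e^{-Y}\le e^\tau$, so $X_E^p$ is at most some constant $M_0$. On the other hand, $Y$ is unbounded below given $x$, so $X_E^p$ exceeds any bound with positive probability. For $M>M_0$, the set

$$B=\{|x_C|\le M_1,\ x_E>M\}$$

therefore receives positive mass from $K$, and all of that mass has $L^p=0$.

We next check that the original model accepts $B$ when $M$ is large. With $g(y)=y-e^{-y}$,

$$p(y\mid x)\propto q(y-x_C)\exp\big(-(x_E-g(y))^2/2\big).$$

Let $x_E\ge0$ and $|x_C|\le M_1$. The integral of the right side over $y<0$ is at most $e^{-x_E^2/2}$, because $g(y)<0$ there. On $[x_E,x_E+1]$ we have $|x_E-g(y)|\le1$. The integral over this interval is thus at least a positive constant times $e^{-(x_E+1+M_1)^2/8}$. Hence $h\to1$ as $x_E\to\infty$, uniformly in $|x_C|\le M_1$.

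Finally, keep applicants with probability $1$ on $K$ and $\varepsilon$ elsewhere. For small $\varepsilon>0$ we get $\Gamma(B)<0$, so ICR is invalid by (2). ∎

### B.4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* For $\sigma=\pm1$, let $X_C\sim\mathcal N(0,1)$ and $Y:=\sigma X_C+U$. Let $U_E$ be standard Gaussian of the appropriate dimension, with $X_C,U,U_E$ independent. Abbreviate $x=(c,e)$. We write $\doteq$ for equality up to terms that do not involve $y$.

**(a)** The translates of $\varphi$ all solve one linear differential equation, so they span a finite-dimensional space. Let $B=(B_1,\dots,B_\ell)$ be a basis, and write $\varphi(y-\theta)=\eta(\theta)^\top B(y)$. The function $\eta$ is smooth, as one sees by evaluating at $\ell$ points where the vectors $B(y)$ are independent. Set

$$X_E:=B(Y)+\eta(\sigma X_C)-\eta(X_C)+U_E .$$

With $z=e-\eta(\sigma c)+\eta(c)$, we have

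$$\log p(y\mid x)\doteq\eta(\sigma c)^\top B(y)-\tfrac12|z-B(y)|^2\doteq(e+\eta(c))^\top B(y)-\tfrac12|B(y)|^2 .$$

This does not depend on $\sigma$. The evidence is proportional to $\exp(-|z-B(y)|^2/2)$, so $\sigma\,\partial_c$ in the coordinates $(c,z)$ is a lever.

**(b)** Put $m(y,c)=\varphi(y-c)-\varphi(y+c)$ and $X_E:=m(Y,X_C)+\sigma/2+U_E$. Then

$$\log p(y\mid x)\doteq\varphi(y-\sigma c)+\big(e-\tfrac\sigma2\big)m-\tfrac12m^2=\tfrac12\big(\varphi(y-c)+\varphi(y+c)\big)+em-\tfrac12m^2 .$$

Again this does not depend on $\sigma$.

**(c)** Let $H_\sigma(c,z)$ be the log-odds of $L=1$ given $X_C=c$ and $Y+U_E=z$. It is smooth, because the joint densities of $z$ with the two labels are the integrals of $q(u)e^{-(z-\sigma c-u)^2/2}/\sqrt{2\pi}$ over $u\ge-\sigma c$ and $u<-\sigma c$. With $\rho(y)=q(y-\sigma c)e^{-y^2/2}$,

$$H_\sigma(c,z)=\log\int_0^\infty e^{zy}\rho(y)\,dy-\log\int_{-\infty}^0e^{zy}\rho(y)\,dy .$$

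Thus $\partial_zH_\sigma>0$, and $H_\sigma\to\pm\infty$ as $z\to\pm\infty$. So $(c,z)\mapsto(c,H_\sigma(c,z))$ is a diffeomorphism of $\mathbb R^2$.

Set $X_E:=H_\sigma(X_C,Y+U_E)$. Both models have $h(x)=1/(1+\exp(-x_E))$, and $\sigma\,\partial_c$ in the coordinates $(c,z)$ is a lever.

In all three cases, an action that takes $c$ to $c'$ changes $Y$ by $\sigma(c'-c)$, whatever it does to $X_E$. For one sign this change is nonpositive. The improvement probability in that model is at most $h(x)<t_c$. ∎

*Proof of Corollary 1.* Sufficiency is Theorem 2(a) and (b).

For necessity, take the pair from Theorem 3(a). A method that sees only $p$ recommends the same actions in both models and under every selection on the features. The rejected set has positive measure, because $P(L=1\mid X_C=c)\to0$ as $\sigma c\to-\infty$. So in one of the two models, the improvement probability is below $t_c$ on a set of rejected points of positive measure.

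Concentrating the pool on that set, as in Proposition 1, gives $\Gamma(\mathcal X)<0$. Suppose the retrained acceptance region $B$ contained almost every returning applicant. Then (2) would give $0\le\alpha+(1-\alpha)\Gamma(\mathcal X)$, which fails for small $\alpha$. ∎

### B.5 Proof of Theorem 4

**(a)** Use coordinates adapted to a candidate $F$, on a box inside the domain of $v$. The function $\omega:=\partial_y\psi+\chi_\theta$ does not depend on $\theta$, because

$$\partial_\theta\omega=\partial_y\chi_\theta+\partial_\theta\chi_\theta=0 .$$

The shift equation becomes

$$(vF-\nu)\,\chi_\theta+\sum_lv_l\,\lambda_l(z,\cdot)+\nu\,\omega(z,\cdot)=0 .$$

For fixed $z$, Lemma 2(ii) with the space $V_z+\mathbb R\,\omega(z,\cdot)$ gives $vF=\nu$.

**(b)** Along an integral curve $x(t)$ of a shift field, (a) gives

$$\frac{d}{dt}\,\psi\big(x(t),\,u+f(x(t))\big)=v\psi+(vf)\,\partial_y\psi=0 .$$

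A density is determined by its logarithmic derivative. Hence every shift move $x\to x'$ satisfies

$$p\big(u+f(x')\mid x'\big)=p\big(u+f(x)\mid x\big)\quad\text{for all }u.\tag{4}$$

So given $X=x$, the variable $Y^p$ has density $p(\cdot\mid T(x))$. It follows that $p$ is the conditional density of $Y^p$ given $X^p$, and therefore also the conditional density in every mixture. The argument does not use the feature distribution, so it applies again in each later round.

**(c)** Selection on the features does not affect $p$, so we may ignore it. The pair $(U,b(X))$ is independent of $X_{\rm nd}$. Thus, for almost every $x$, the law of $U$ given $X=x$ depends only on $b(x)$. The logarithmic derivative of its density is $\psi(x,u+f(x))$. By continuity, this function does not depend on $x_{\rm nd}$ anywhere in the coordinates $(x_{\rm nd},b)$.

Hence every smooth field $v$ with $vb=0$ is a shift field, with speed $vf$. The range of $x_{\rm nd}$ is open and connected. Any two points with the same value of $b$ are therefore joined by a polygonal path in these coordinates, which is a shift move.

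By (a), every candidate changes by $f(x')-f(x)$ along this move. So $r(x,x')\ge t_r$ implies $x'\in R(x)$. By (4), $h(x')=r(x,x')\ge t_c$. ∎

## Appendix C: Proofs of Section 6

**Proof of Proposition 2.** Write the equations of the direct effects as $X_j:=\gamma_jY+\beta_j^\top X+U_j$, with noise log-densities $\varphi_j$. Then

$$\psi(x,y)=\varphi'(y-\beta^\top x)-\sum_j\gamma_j\,\varphi_j'(x_j-\gamma_jy-\beta_j^\top x).$$

Consequently,

$$(v,\nu)^\top\nabla\psi(X,Y)=(\nu-\beta^\top v)\,\varphi''(U)-\sum_j\gamma_j\,(v_j-\gamma_j\nu-\beta_j^\top v)\,\varphi_j''(U_j).$$

The summands are independent, so the second moment is at least the variance of the first summand. This is the claimed inequality.

An intervention on causes preserves the equations and the noise values of $Y$ and its direct effects. For its displacement $(v,\nu)$, all the coefficients above vanish. ∎

**Proof of Proposition 3.** Let $\vartheta^*$ index the true model. The ratio $\int\Lambda_n\,d\mu/\Lambda_n(\vartheta^*)$ is a nonnegative martingale with mean one. By Ville's inequality, it ever exceeds $1/\delta$ with probability at most $\delta$. Outside that event, $\vartheta^*\in\Theta_n$ for all $n$. Every certified move then has $r\ge t_r$, and Proposition 1 applies.

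For the second claim, let $\ell(\vartheta)=\mathbb E\log p_\vartheta(Y\mid X)$. This function is continuous, and $\ell(\vartheta^*)-\ell(\vartheta)$ is an expected Kullback–Leibler divergence. A family that is continuous in a compact parameter and has an integrable envelope obeys the uniform law of large numbers (van der Vaart, 1998, Example 19.8). So almost surely $n^{-1}\log\Lambda_n\to\ell$ uniformly. Since $\mu$ has full support, also $n^{-1}\log\int\Lambda_n\,d\mu\to\ell(\vartheta^*)$.

On this event, suppose a move that satisfies the PDR constraints strictly is uncertified infinitely often. Along a subsequence, choose $\vartheta_n\in\Theta_n$ with $r_{\vartheta_n}<t_r$ and $\vartheta_n\to\vartheta$. Then $\ell(\vartheta)=\ell(\vartheta^*)$. Thus $p_\vartheta=p$ for almost every $x$, and for every $x$ by continuity of the logarithmic derivatives.

So $f_\vartheta$ is a candidate for $p$, and strictness gives $r_\vartheta>t_r$. But $r_{\vartheta_n}\to r_\vartheta$ by Scheffé's lemma and the continuity of $f_\vartheta$ in $\vartheta$. This is a contradiction. ∎

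**Proof of Theorem 5.** Call $(F,\pi)$ a *joint candidate* if $F$ is smooth, $\pi$ is a smooth positive conditional density of $Y$ given $F(X)$, and the three hypotheses of the theorem hold for this pair. This notion depends only on the law of $(X,Y)$, and the true pair qualifies. Define

$$r_F(x,x'):=P\Big(\Pi\big(Y\mid F(x)\big)\ge\Pi\big(0\mid F(x')\big)\ \Big|\ X=x\Big).$$

**Step 1 (The true pair gives the true probability).** By monotonicity, $\Pi(g(\theta,u)\mid\theta)=P(U\le u)$ for every $\theta$. Hence $\Pi(Y^p\mid f(x'))=\Pi(Y\mid f(x))$. Since $\Pi(\cdot\mid\theta)$ is strictly increasing, $r_f(x,x')=P(L^p=1\mid X=x)$.

**Step 2 (Joint candidates are rich components).** Put $\chi_\theta=\partial_\theta\partial_y\log\pi(\cdot\mid\theta)$. The lever property says that $(F,\chi,w)$ is a component. Suppose the $\chi_\theta$ spanned a finite-dimensional space on an interval. Integrating in $\theta$ and $y$ would put all the functions $\log\pi(\cdot\mid\theta)-\log\pi(\cdot\mid\theta_0)$ in a finite-dimensional space. The densities would then lie in an exponential family, which is excluded. So $\chi$ is rich.

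**Step 3 (There are at most $d$ constraints).** Call two joint candidates $F,G$ equivalent if $dF$ and $dG$ are proportional everywhere. The flow of the lever identifies $\mathcal X$ with $\mathbb R\times F^{-1}(0)$, so the level sets of $F$ are connected. Equivalent candidates thus satisfy $G=\zeta\circ F$ for a diffeomorphism $\zeta$ of $\mathbb R$.

Their conditional densities then satisfy $\pi_G(\cdot\mid\zeta(\theta))=\pi_F(\cdot\mid\theta)$, first for almost every $\theta$ and then for every $\theta$ by continuity. Hence $r_G=r_F$. Representatives of distinct classes satisfy $w_iF_j=\mathbb 1[i=j]$ by Lemma 3, so there are at most $d$ classes.

**Step 4 (The constraints can be met together).** Follow each representative's lever for time $n$, reaching $x_n$ with $F_i(x_n)=F_i(x)+n$ for all $i$. We have $\Pi_i(0\mid F_i(x)+n)\to0$, while $\Pi_i(Y\mid F_i(x))>0$. So $r_{F_i}(x,x_n)\to1$ for each $i$.

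Let $T(x)=x_n$ for the least $n\in\mathbb N$ at which all these probabilities are at least $t_r$. By Steps 1 and 3, the true improvement probability is at least $t_r$. The first half of the proof of Proposition 1 does not use additivity, so $T$ is performatively valid. ∎
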